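# Second-Order Convergence Is Not Free: Private Optimization under Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avdiukhin, Dinitz, Fan and Yaroslavtsev show that noisy SGD privately finds a second-order stationary point when the average loss is smooth and the per-sample gradients have sub-Gaussian tails. We ask whether bounded variance suffices. At fixed accuracy, a first-order stationary point can still be found with $\tilde O(\sqrt d)$ samples. We prove that a second-order stationary point requires $\tilde\Omega(d)$ samples, for every private algorithm making polynomially many derivative queries. With a bounded $p$-th moment, the lower bound is $\tilde\Omega((\sigma\sqrt d/\alpha)^{p/(p-1)}/\varepsilon)$. We also give an algorithm that attains this exponent of $d$ and, in high dimension, matches the bound in every parameter up to logarithms.

## 1 Introduction

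Differential privacy limits how much one person's data can affect a trained model. A central task in private learning is empirical risk minimization:

$$\text{minimize}_{x\in\mathbb R^d}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x).$$

For non-convex $f$, one may ask for a first-order stationary point (FOSP), where the gradient is small. A second-order stationary point (SOSP) must also have little negative curvature, which excludes strict saddles.

Avdiukhin et al. [1] argue that the stronger goal costs essentially nothing extra, since the noise added for privacy also pushes SGD away from saddles. Their accuracy $\alpha=\tilde O(d^{1/4}/\sqrt{n\varepsilon})$ corresponds to $n=\tilde O(\sqrt d/(\alpha^2\varepsilon))$ samples. Unusually, they require smoothness only of $f$, and not of the individual losses.

Besides bounded variance, they assume that the per-sample gradients are norm-subgaussian. Their Appendix C removes this assumption from the convergence analysis, and retains the same accuracy provided that the bound on gradient norms is unchanged. Clipping is the standard way to enforce such a bound, so the tail assumption may look like a convenience. This raises a question:

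> *Under bounded variance alone, is a second-order stationary point still as cheap to find privately as a first-order one?*

### 1.1 Our Results

The answer is no. Suppose the per-sample gradients have $p$-th central moment at most $\sigma^p$, for a fixed $p>1$. Put $q=p/(p-1)$. Let $T=Lf_{\max}/\alpha^2$ be the usual iteration count of gradient descent, where $L$ is the smoothness constant and $f_{\max}$ bounds the initial gap.

**Theorem 1.1 (Informal, see Theorems 3.6 and 4.1).** Every $(\varepsilon,\delta)$-private algorithm that finds an $\alpha$-SOSP with polynomially many queries needs

$$n=\tilde\Omega\Big(\frac1\varepsilon\Big(\frac{\sigma\sqrt d}{\alpha}\Big)^{q}\Big).$$

Conversely, there is such an algorithm with

$$n=\tilde O\Big(\frac1\varepsilon\Big[\Big(\frac{\sigma\sqrt d}{\alpha}\Big)^{q}+\Big(\frac{\sigma\sqrt T}{\alpha}\Big)^{q}d^{(q+1)/4}+T\sqrt d\Big]\Big).\tag{1}$$

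The first term dominates when $d\ge T^{2p}$, and the two bounds then agree up to logarithmic factors.

With all parameters except $d$ fixed, the sample complexities are as follows.

| Gradient noise | FOSP | SOSP, polynomially many queries |
|---|---|---|
| Bounded $p$-th moment | $\tilde O(\sqrt d)$ | $\tilde\Theta(d^{p/(2p-2)})$ |
| Bounded variance | $\tilde O(\sqrt d)$ | $\tilde\Theta(d)$ |

**The tail assumption is necessary.** For $p=2$, our assumptions are exactly Assumption 1 of [1]. The lower bound then reads $\alpha=\tilde\Omega(\sigma\sqrt{d/(n\varepsilon)})$, a factor $d^{1/4}$ above their rate. It allows exact derivatives of every order, so it covers clipping, variance reduction and Newton-type methods. To our knowledge, it is the first separation between the sample complexities of private first-order and second-order stationarity.

**The extra cost is paid once.** Clipped gradient descent with isotropic noise already attains the right exponent of $d$, but our bound for it multiplies the leading term by $T^{q/2}$ (Proposition 3.7). The leading term of (1) does not depend on the number of iterations or of saddles passed.

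**Scope.** The lower bound depends logarithmically on the number of queries and does not cover unrestricted algorithms. Our algorithm uses full gradients and exact real arithmetic. We do not optimize its polynomial query count.

### 1.2 Technical Overview

Let $u$ be the escape direction at a saddle. An algorithm that does not know $u$ queries only points whose correlation with $u$ is about $d^{-1/2}$. At these points, negative curvature changes the gradient by about $\alpha/\sqrt d$. Under bounded variance, this entire signal can be carried by an $\alpha^2/(\sigma^2d)$ fraction of the samples. A private algorithm cannot rely on them unless there are about $1/\varepsilon$ of them.

At the matching sample size, these few samples may be needed at every saddle, and we cannot afford to charge their privacy each time. We use them only internally, to compute a covariance for the escape perturbation. We refine this covariance by probing the gradient farther and farther along the candidate directions. Each doubling of the probe length halves the influence of any one sample.

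The refinement can be unstable on datasets that violate the assumptions. We therefore also compute a scalar certificate of stability, which itself has low sensitivity. One run of AboveThreshold checks the certificates at all saddles.

### 1.3 Related Work

**Private convergence to an SOSP.** Algorithms for this problem appear in [2, 3, 4, 5, 6], under regularity assumptions on each individual loss. Liu and Talwar [5] also find that second-order guarantees can come for free in that setting. The lower bounds we know of for private stationarity [7] and heavy-tailed convex optimization [8] come from mean estimation. Under moment bounds on the gradient norm, they grow as $\sqrt d$. Placing a signal on a few heavy samples is a classical argument for private means [9].

**Inexact gradients.** The closest work technically is that of Jin, Liu, Ge and Jordan [10]. They prove a query lower bound for inexact function values by hiding a direction in a thin band. They also show that Gaussian smoothing tolerates gradient errors of order $\alpha/\sqrt d$. We use both ideas. Yin et al. [11] study saddles concealed by adversarial gradients.

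Our escape analysis adapts the coupling argument of [12], with a distance-based stopping rule as in [6, 11]. Testing stability before a release is the propose-test-release idea of Dwork and Lei [13]. The new ingredient of our algorithm is the stable covariance and its certificate.

**Roadmap.** Section 2 fixes the model. Section 3 presents the algorithm and analyzes its privacy and convergence. Section 4 proves the lower bound and can be read directly after Section 2. The appendices prove the two lemmas about the covariance.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^4}=(\mathbb E\|Y\|^4)^{1/4}$. The vectors $g,g',g''$ are independent standard Gaussians in $\mathbb R^d$.

A dataset is a tuple $(f_1,\dots,f_n)$ of continuously differentiable functions. Two datasets are *neighbors* if they differ in one entry. A *query* $(i,x)$ returns the value and all existing derivatives of $f_i$ at $x$. Our algorithm uses only gradients.

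**Definition 2.1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

**Assumption 1.** For public parameters and a public point $x_0$:

1. $f(x_0)-\inf f\le f_{\max}$.
2. $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^p\le\sigma^p$ for every $x$.
3. $\nabla f$ is $L$-Lipschitz.
4. $\nabla^2f$ is $\rho$-Lipschitz.

We call such datasets *valid*. Accuracy is required on valid datasets, and privacy on all datasets.

**Definition 2.2.** Let $\gamma=\sqrt{\rho\alpha}$. A point $x$ is an $\alpha$-FOSP if $\|\nabla f(x)\|<\alpha$. It is an $\alpha$-SOSP if also $\lambda_{\min}(\nabla^2f(x))>-\gamma$.

Throughout, we work in the non-degenerate regime

$$\sigma\ge\alpha,\qquad L\ge c_1\gamma,\qquad f_{\max}\ge c_1\gamma^3/\rho^2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon/100,$$

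where $c_1$ is a large absolute constant. In particular $T\ge L/\gamma\ge1$.

Set $\iota=\lceil c_0\ln(2dT\sigma/(\alpha\varepsilon\delta))\rceil$, where $c_0$ is sufficiently large and depends only on $p$. Then $\iota$ exceeds every absolute constant below, and $e^{\iota/100}$ exceeds every polynomial in $d,T,\sigma/\alpha,1/\varepsilon,1/\delta,\iota$ that we encounter. In upper bounds, $\tilde O$ hides powers of $\iota$.

**Clipping.** Define

$$V_C(x)=\frac1n\sum_i\frac{\nabla f_i(x)}{\max(1,\|\nabla f_i(x)\|/C)},\qquad G=2\alpha\sqrt T,\qquad C(b)=2G+2\sigma(\sigma/b)^{q-1}.$$

Between neighbors, $V_C(x)$ changes by at most $2C/n$.

**Lemma 2.3.** On a valid dataset, if $C\ge C(b)$, then

$$\|V_C(x)-\nabla f(x)\|\le b+(\|\nabla f(x)\|-C/2)_+.$$

*Proof.* Let $\zeta_i=\nabla f_i(x)-\nabla f(x)$. Clipping changes the $i$-th gradient by at most $(\|\zeta_i\|-C/2)_++(\|\nabla f(x)\|-C/2)_+$. The first term is at most $\|\zeta_i\|^p(C/2)^{1-p}$, whose average is at most $b$. ∎

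**Gaussian facts.** We use the following standard estimates.

- **(G1)** If $Z$ is a centered Gaussian vector with $\mathbb E\|Z\|^2\le v^2$, then $\mathbb E\|Z\|^4\le3v^4$ and $\mathbb P[\|Z\|>2v\sqrt u]\le\sqrt2e^{-u}$.
- **(G2)** For every random vector $Y$, Bessel's inequality gives $\|\mathbb E[Yg^\top]\|_F^2\le\mathbb E\|Y\|^2$.
- **(G3)** If $0\le\psi\le\Psi$ and $\|v\|\le w$, then $\mathbb E\psi(g+v)\le e^{w^2/2+w\sqrt{2u}}\,\mathbb E\psi(g)+\Psi e^{-u}$.

## 3 Algorithm and Analysis

We first describe the subroutine that chooses the shape of the escape perturbation. For a symmetric matrix $X$, let

$$\mathsf A(X)=e^{-X}/\|e^{-X}\|_F.$$

This matrix concentrates on the lowest eigenvalues of $X$. A clipped gradient field need not have a symmetric Jacobian, so we also need a weighted symmetrization. Let $\mathsf S_X(M)$ be the unique solution $H$ of

$$He^{-X}+e^{-X}H=Me^{-X}+e^{-X}M^\top.\tag{2}$$

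It is symmetric, is linear in $M$, and equals $M$ when $M$ is symmetric.

The subroutine has parameters

$$\beta=\frac{\iota^2}{\gamma},\qquad s=\frac{\gamma}{\rho\iota^6\sqrt d},\qquad C_1=C\Big(\frac{\alpha}{\iota^{12}\sqrt d}\Big)+2\alpha T,\qquad B=\frac{\beta C_1}{s},$$

$$a=\iota^{-3},\qquad\theta=\varepsilon\iota^{-6},\qquad k=\lfloor\tfrac14\log_2d\rfloor,\qquad t_\ell=2^\ell,\qquad\nu=\theta/t_k.$$

Given a point $x$, define

$$W(z)=\frac\beta sV_{C_1}(x+sz),\qquad U(z)=\mathbb E\,W(z+g''),\qquad J(z)=\mathbb E[W(z+g'')g''^\top].$$

Then $J$ is the Jacobian of $U$, and $\|W\|,\|J\|\le B$ everywhere.

> **Subroutine Shape$(x)$**
>
> 1. Let $H_0$ be the symmetric part of $\mathbb EJ(g)$, and let $A_0=\mathsf A(H_0)$.
> 2. For $\ell=0,\dots,k-1$, put $z_\ell=g+t_\ell A_\ell g'$ and compute
> $$M_\ell=\mathbb EJ(z_\ell),\qquad H_{\ell+1}=\mathsf S_{H_\ell}(M_\ell),\qquad A_{\ell+1}=\mathsf A(H_{\ell+1}),$$
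> $$S_\ell=\|J(z_\ell)-H_0\|_{L^4},\qquad Z_\ell=t_\ell\|A_{\ell+1}-A_\ell\|_F.$$
> 3. Return $A=A_k$ and $\tau=\min\{1,\max_\ell\max(S_\ell/a,Z_\ell)\}$, with $\tau=0$ if $k=0$.

The expectations are estimated by sampling. A run is *accurate* if the estimates of $H_0,M_\ell,S_\ell$ are within $\nu$ of their defining expressions, evaluated at the previously computed matrices. Matrix errors are measured in Frobenius norm, and the estimate of $H_0$ is kept symmetric.

On every dataset, $\mathrm{poly}(d,B,1/\nu,\iota)$ evaluations of $W$ make the run accurate with probability $1-e^{-\iota}$. Indeed, the entries being averaged are $O(B)$-subgaussian. For $S_\ell$, we average the bounded variable $\|J(z_\ell)-H_0\|^4$, estimating $J$ at each sampled point.

The main algorithm has parameters

$$\eta=\frac1L,\quad\mathcal I=\Big\lceil\frac{\iota L}{\gamma}\Big\rceil,\quad\mathcal R=\frac{\gamma}{\rho\iota^2},\quad\mathcal F=\frac{\gamma\mathcal R^2}{128\iota},\quad r=\frac{\mathcal F}{\alpha}\sqrt{\frac\gamma L},\quad\omega=\frac\alpha{\iota^4},$$

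$$N=\iota^8T,\quad N_0=\frac{\iota^7T\gamma}{L},\quad\Delta=\frac{\omega}{\iota\sqrt d},\quad\Delta_0=\frac r{\iota\sqrt d},\quad\mu=\frac{t_k}{\sqrt{N_0}},\quad b_2=\frac{\gamma\Delta_0\mu}{\iota^2}.$$

Let $C_2=C(b_2)$. A call to $\mathrm{Grad}(y)$ returns $V_{C_2}(y)$ plus fresh $\mathcal N(0,\Delta^2I)$ noise.

> **Algorithm 1: Private gradient descent with shaped perturbations**
>
> Draw $\xi\sim\mathrm{Lap}(4/\iota^2)$ and set $x=x_0$. Repeat the following round.
>
> 1. Let $v=\mathrm{Grad}(x)$. If $\|v\|\ge\alpha/2$, set $x\leftarrow x-\eta v$ and end the round.
> 2. Compute $(A,\tau)=\mathrm{Shape}(x)$. Abort if $\tau+\mathrm{Lap}(8/\iota^2)\ge\frac12+\xi$.
> 3. Make up to $\iota$ independent *attempts*. An attempt starts at $y_0=x+\Delta_0(g+\mu Ag')$ and takes up to $\mathcal I$ steps $y_{j+1}=y_j-\eta\,\mathrm{Grad}(y_j)$. As soon as $\|y_j-x\|>\mathcal R$, it *escapes*: set $x\leftarrow y_j$ and end the round.
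> 4. If no attempt escapes, output $x$.
>
> Abort rather than exceed $N$ calls to Grad or $N_0$ attempts.

For the rest of this section, assume

$$n\ge\max\Big\{\frac{2B}{\theta},\ \frac{2C_2\iota^2\sqrt N}{\Delta\varepsilon}\Big\}.\tag{3}$$

### 3.1 Analysis of Differential Privacy

The main technical lemma makes no assumption on the datasets. It is proved in Appendix B.

**Lemma 3.1 (Stability).** Let $(A,\tau)$ and $(A',\tau')$ come from accurate runs of Shape at the same point on neighboring datasets. If $\tau<1$, then

$$\tau'\le\tau+\varepsilon/\iota^2\qquad\text{and}\qquad\|A-A'\|_F\le\varepsilon/(\iota^4t_k).$$

The first inequality is trivial when $\tau=1$. By symmetry, accurate runs therefore always satisfy $|\tau-\tau'|\le\varepsilon/\iota^2$.

**Theorem 3.2.** Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Fix neighbors $D,D'$. The *transcript* consists of the sampling coins of Shape, the vectors $g'$ of the attempts, the outputs of Grad, the points $y_0$, and the outcomes of the tests in Step 2. It determines the output.

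With respect to a common reference measure, its density under $D$ factors as $\Gamma_D\Lambda_D$. Here $\Gamma_D$ is the product of the Gaussian densities of the outputs of Grad and the points $y_0$. The factor $\Lambda_D$ is the probability, over the Laplace variables, of the recorded test outcomes.

Call a transcript *regular* if:

- (i) every call to Shape is accurate for both $D$ and $D'$;
- (ii) every passed test has $\tau<1$ on $D$;
- (iii) every attempt satisfies $\|(A-A')g'\|\le2\sqrt\iota\,\|A-A'\|_F$.

Under $D$, a transcript is regular except with probability $O(Ne^{-\iota})$. For (i) and (iii), the coins are fresh, so we may use the accuracy guarantee and (G1). Condition (ii) can fail only if some Laplace variable exceeds $1/4$ in absolute value.

Step 2 is AboveThreshold with sensitivity $\varepsilon/\iota^2$ and privacy parameter $\varepsilon/2$. For two sequences of test values that differ entrywise by at most this sensitivity, the probabilities of any sequence of outcomes differ by a factor of at most $e^{\varepsilon/2}$ [14, Theorem 3.23]. Hence $\Lambda_D\le e^{\varepsilon/2}\Lambda_{D'}$ on regular transcripts.

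For the $j$-th Gaussian release, let $v_j$ be the difference between its means under $D$ and $D'$, divided by its noise scale. On regular transcripts, (3) gives $\|v_j\|\le\varepsilon/(\iota^2\sqrt N)$ for a gradient. Lemma 3.1 gives $\|v_j\|\le\varepsilon/(\iota^2\sqrt{N_0})$ for a starting point. Thus $\sum_j\|v_j\|^2\le2\varepsilon^2/\iota^4$.

Under $D$,

$$\ln(\Gamma_D/\Gamma_{D'})=\sum_j\big(\langle v_j,g_j\rangle+\|v_j\|^2/2\big),$$

where each standard Gaussian $g_j$ is drawn after $v_j$ is determined. By the exponential martingale inequality, the probability that the transcript is regular and $\sum_j\langle v_j,g_j\rangle>\varepsilon/4$ is at most $e^{-\iota^4/64}$. So the full likelihood ratio is at most $e^\varepsilon$, except with probability $\delta$ under $D$. ∎

### 3.2 Convergence Analysis

In this subsection the dataset is valid. The next lemma is proved in Appendix C.

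**Lemma 3.3.** If $\|\nabla f(x)\|\le G$, an accurate run of Shape$(x)$ satisfies $\tau\le1/4$ and $\|A-\mathsf A(\beta\nabla^2f(x))\|_F\le1/200$.

Call the noise *small* if every gradient noise has norm at most $\omega/2$ and every attempt has $\|y_0-x\|\le r$. By (G1), each of these conditions fails with probability at most $e^{-\iota}$. Our parameters satisfy

$$\iota/\gamma\le\eta\mathcal I\le2\iota/\gamma,\qquad\max(\alpha r,\ Lr^2,\ \eta\mathcal I\omega^2)\le\mathcal F,\qquad r\le\mathcal R/2,\qquad b_2\le\omega/2.$$

**Lemma 3.4 (Descent).** Suppose the noise is small. Then every call to Grad has clipping bias at most $b_2$. A move in Step 1 decreases $f$ by at least $\eta\alpha^2/32$, and an escape decreases it by at least $\mathcal F$. Step 2 is reached only at an $\alpha$-FOSP.

*Proof.* We show inductively that Grad is called only at points $y$ with $f(y)\le f(x_0)+3\mathcal F$. At such a point,

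$$\|\nabla f(y)\|^2\le2L(f_{\max}+3\mathcal F)\le G^2.$$

By Lemma 2.3, the bias is at most $b_2$, so $v=\mathrm{Grad}(y)$ has error at most $\omega$. Smoothness gives

$$f(y-\eta v)\le f(y)-\eta\|v\|^2/4+\eta\omega^2.$$

This proves the claims about Steps 1 and 2.

An attempt starts with $f(y_0)\le f(x)+\alpha r+Lr^2/2\le f(x)+2\mathcal F$. Summing the last display and applying Cauchy–Schwarz yields

$$f(y_j)\le f(x)+3\mathcal F-\frac{\|y_j-y_0\|^2}{4\eta\mathcal I}.$$

At an escape, $\|y_j-y_0\|\ge\mathcal R/2$, so the fraction is at least $4\mathcal F$. This proves the remaining claim and maintains the induction. ∎

**Lemma 3.5 (Escaping).** Suppose that $f(x)\le f(x_0)$, $\|\nabla f(x)\|<\alpha$ and $\lambda_{\min}(\nabla^2f(x))\le-\gamma$. If Shape$(x)$ was accurate, each attempt escapes with probability at least $1/15$.

*Proof.* Let $H=\nabla^2f(x)$. Let $P$ project onto the eigenvectors whose eigenvalues are within $\gamma/(4\iota)$ of the smallest. By Lemma 3.3,

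$$\|(I-P)A\|_F\le\sqrt d\,e^{-\iota/4}+1/200\le1/100.$$

The Paley–Zygmund inequality gives $\mathbb P[\|Ag'\|\ge1/2]\ge3/16$. Markov's inequality gives $\mathbb P[\|(I-P)Ag'\|>1/4]\le0.0016$.

Couple two attempts by negating $g'$ and sharing all other noise. Let $\bar y_j$ be the difference of their iterates. With probability at least $1/6$, both have small noise and

$$\|\bar y_0\|\ge\Delta_0\mu,\qquad\|P\bar y_0\|\ge\|\bar y_0\|/2.$$

Suppose that this event holds and neither attempt escapes. Then

$$\bar y_{j+1}=(I-\eta H)\bar y_j+e_j,\qquad\|e_j\|\le\eta(\rho\mathcal R\|\bar y_j\|+2b_2).$$

Put $\lambda=1-\eta\lambda_{\min}(H)=\|I-\eta H\|$. Induction on $j$ gives both $\|\bar y_j\|\le2\lambda^j\|\bar y_0\|$ and

$$\|\bar y_j-(I-\eta H)^j\bar y_0\|\le\lambda^j\eta\mathcal I(2\rho\mathcal R\|\bar y_0\|+2b_2)\le\frac8\iota\lambda^j\|\bar y_0\|.$$

On the other hand,

$$\|(I-\eta H)^{\mathcal I}\bar y_0\|\ge\lambda^{\mathcal I}\Big(1-\frac{\eta\gamma}{4\iota}\Big)^{\mathcal I}\|P\bar y_0\|\ge\frac14\lambda^{\mathcal I}\|\bar y_0\|.$$

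Since $\lambda^{\mathcal I}\ge2^\iota$, we obtain $\|\bar y_{\mathcal I}\|\ge2^\iota\Delta_0\mu/5>2\mathcal R$, a contradiction. So at least one attempt escapes on this event. The two attempts have the same distribution, which proves the lemma. ∎

### 3.3 Private Second-Order Convergence

**Theorem 3.6.** Condition (3) holds for a sample size of order (1). Under this condition, Algorithm 1 is $(\varepsilon,\delta)$-DP and makes $n\cdot\mathrm{poly}(d,T,\sigma/\alpha,1/\varepsilon,\iota)$ gradient queries. On every valid dataset, it outputs an $\alpha$-SOSP with probability at least $1-\delta$.

*Proof.* Privacy is Theorem 3.2. The query bound holds because there are at most $N$ calls to each of Grad and Shape.

Except with probability $O(Ne^{-\iota})$, the noise is small, all runs of Shape are accurate, and all Laplace variables are at most $1/10$ in absolute value. By Lemma 3.3, every test then passes.

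By Lemma 3.4, at most $32T$ rounds end in Step 1. At most $f_{\max}/\mathcal F+1\le129\iota^5T\gamma/L$ rounds reach Step 2. Neither budget is exhausted, so the algorithm outputs an $\alpha$-FOSP. By Lemma 3.5, the probability that it stops at a point with $\lambda_{\min}\le-\gamma$ is at most $Ne^{-\iota/15}$. The total failure probability is at most $\delta$.

Finally, $\beta/s=\iota^8\sqrt d/\alpha$, so

$$B/\theta=\tilde O\big([(\sigma\sqrt d/\alpha)^q+T\sqrt d]/\varepsilon\big).$$

The second entry of (3) is $\tilde O(C_2\sqrt{dT}/(\alpha\varepsilon))$. Substituting $b_2=\tilde\Theta(\alpha d^{-1/4}T^{-1/2})$ gives the last two terms of (1). ∎

The same analysis covers two standard algorithms, which we record for comparison.

**Proposition 3.7.** Clipped gradient descent with isotropic noise privately finds, with probability $1-\delta$:

- (a) an $\alpha$-FOSP, using $n=\tilde O([(\sigma/\alpha)^q\sqrt{dT}+T\sqrt d]/\varepsilon)$ samples;
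- (b) an $\alpha$-SOSP, using $n=\tilde O([(\sigma\sqrt{dT}/\alpha)^q+T\sqrt d]/\varepsilon)$ samples.

*Proof.* For (a), take $b_2=\omega/2$ and output $x$ on reaching Step 2.

For (b), omit Step 2, set $A=0$, and take $b_2=\gamma\Delta_0/\iota^2=\tilde\Omega(\alpha/\sqrt{dT})$. In Lemma 3.5, couple the attempts by reflecting $g$ along a lowest eigenvector. Then $P\bar y_0=\bar y_0$, and $\|\bar y_0\|\ge\Delta_0$ with probability above $1/2$. The rest of that proof is unchanged.

In both cases, only the second entry of (3) is needed. ∎

## 4 Lower Bound

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $2\le Q\le e^{cd}$. Suppose that an $(\varepsilon,\delta)$-DP algorithm makes at most $Q$ queries, and outputs an $\alpha$-SOSP with probability at least $1/2$ on every valid dataset. Then

$$n\ge\frac1\varepsilon\Big(\frac{c\,\sigma}{\alpha}\sqrt{\frac d{\ln Q}}\Big)^q.$$

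*Proof.* We may take $x_0=0$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put

$$b=\sqrt{8\ln(200(Q+1))/d}.$$

By taking $c$ small, we can make $b$ smaller than any given absolute constant.

**The objective.** For a unit vector $u$, let

$$F_u(y)=\tfrac12\|y\|^2-\chi(\|y\|)\langle u,y\rangle^2,\qquad K_u=\{y:\|y\|\le2,\ |\langle u,y\rangle|\ge b\}.$$

The gradient and Hessian of $F_u$ are $c_2$-Lipschitz for an absolute constant $c_2\ge1$, and $F_u(0)-\inf F_u\le4$. Every $y\notin K_u$ falls into one of three cases.

- If $\|y\|<1$, then $\lambda_{\min}(\nabla^2F_u(y))=-1$.
- If $1\le\|y\|\le2$, then $\|\nabla F_u(y)\|\ge1-O(b)\ge1/2$.
- If $\|y\|>2$, then $\|\nabla F_u(y)\|>2$.

Put $R=2c_2\gamma/\rho$, and rescale any function $\Phi$ to $\Phi^\sharp(x)=(\rho R^3/c_2)\Phi(x/R)$. This multiplies first, second and third derivatives by $4c_2\alpha$, $2\gamma$ and $\rho/c_2$, respectively. For large $c_1$, the function $F_u^\sharp$ therefore satisfies parts 1, 3 and 4 of Assumption 1. All its $\alpha$-SOSPs lie in $RK_u$.

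**The datasets.** Split $F_u=E_u+h_u$, where

$$h_u(y)=-\chi(\|y\|)\,\chi(|\langle u,y\rangle|/b)\,\langle u,y\rangle^2.$$

Outside $K_u$, we have $E_u(y)=\|y\|^2/2$. Since $h_u$ vanishes when $|\langle u,y\rangle|\ge2b$, differentiation gives $\|\nabla h_u^\sharp\|\le c_3\alpha b$ for an absolute constant $c_3$.

Suppose, for a contradiction, that $n\le\varepsilon^{-1}(\sigma/(2c_3\alpha b))^q$. Let $m=\min(n,\lceil1/\varepsilon\rceil)$. Let $D_u'$ consist of $n$ copies of $E_u^\sharp$. Form $D_u$ by adding $(n/m)h_u^\sharp$ to $m$ of these copies.

The average loss of $D_u$ is $F_u^\sharp$. The $p$-th central moment of its gradients is zero if $m=n$. Otherwise it is at most

$$2(n/m)^{p-1}(c_3\alpha b)^p\le\sigma^p.$$

Hence $D_u$ is valid.

**Queries on $D_u'$ do not reveal $u$.** Draw $u$ uniformly. By concentration on the sphere, a fixed point lies in $RK_u$ with probability at most $2e^{-db^2/8}$.

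Run the algorithm on $n$ copies of $(\|\cdot\|^2/2)^\sharp$. This run is independent of $u$, so its queries and output all avoid $RK_u$ with probability at least $0.99$. On that event, the run on $D_u'$ with the same coins is identical, because the losses agree on the open complement of $RK_u$. Thus, for some fixed $u$,

$$\mathbb P[\mathcal A(D_u')\in RK_u]\le0.01.$$

**Privacy.** The datasets $D_u$ and $D_u'$ differ in $m\le2/\varepsilon$ entries. Group privacy gives

$$\mathbb P[\mathcal A(D_u)\in RK_u]\le e^{m\varepsilon}(0.01+m\delta)\le0.03e^2<1/2.$$

This contradicts accuracy on $D_u$. ∎

**Remark.** The Hessian of $h_u$ is bounded by an absolute constant. For large $c_1$, every dataset on the path from $D_u$ to $D_u'$ therefore satisfies parts 1–3 of Assumption 1. The theorem thus holds even if privacy is required only among datasets with bounded gap, bounded moment and a smooth average. It does use privacy on datasets that violate part 4.

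## 5 Conclusion

When only the average loss is smooth, the tails of the per-sample gradients determine the cost of private second-order convergence. With a bounded $p$-th moment, query-efficient algorithms need $\tilde\Theta(d^{p/(2p-2)})$ samples at fixed accuracy, while first-order convergence needs only $\tilde O(\sqrt d)$. We leave open the exact dependence on $T$ when $d<T^{2p}$, and the sample complexity with unboundedly many queries.

## A Matrix Inequalities

In the appendices, $O(\cdot)$ hides only absolute constants.

**Lemma A.1.** Let $X,Y,E$ be symmetric.

- (a) If $\|X-Y\|\le1$, then $\|\mathsf A(X)-\mathsf A(Y)\|_F\le4\|(X-Y)\mathsf A(X)\|_F\le4\|X-Y\|$.
- (b) $\|\mathsf S_X(M)\|\le O(\ln(2+\|X\|))\|M\|$, and $\|\mathsf S_X(M)-\mathsf S_Y(M)\|\le\frac12\|X-Y\|\,\|M-M^\top\|$.
- (c) If $A\succeq0$ and $EA+AE=K+K^\top$, then $\|EA\|_F\le2\|K\|_F$.

*Proof.* (a) Express the matrices in an eigenbasis of $X$ on the left and of $Y$ on the right. Applying $|e^{-x}-e^{-y}|\le|x-y|(e^{-x}+e^{-y})/2$ entrywise gives

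$$\begin{aligned}\|e^{-X}-e^{-Y}\|_F&\le\tfrac12\|e^{-X}(X-Y)+(X-Y)e^{-Y}\|_F\\&\le\|(X-Y)e^{-X}\|_F+\tfrac12\|e^{-X}-e^{-Y}\|_F.\end{aligned}$$

Rearrange, and use the inequality $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$ in the Frobenius norm.

(b) Put $K=(M-M^\top)/2$. In an eigenbasis of $X$ with eigenvalues $x_i$, equation (2) gives

$$\mathsf S_X(M)_{ij}=\tfrac12(M+M^\top)_{ij}+\tanh\big((x_i-x_j)/2\big)K_{ij}.$$

The classical identity $\tanh(x/2)=2\int_0^\infty\sin(vx)/\sinh(\pi v)\,dv$ now yields

$$\mathsf S_X(M)=\frac{M+M^\top}2+2\int_0^\infty\frac{\operatorname{Im}(e^{ivX}Ke^{-ivX})}{\sinh(\pi v)}\,dv,$$

where the imaginary part is taken entrywise. The numerator has norm at most $\|K\|\min(1,2v\|X\|)$, which proves the first bound. Replacing $X$ by $Y$ changes the numerator by at most $2v\|X-Y\|\|K\|$. Since $\int_0^\infty v/\sinh(\pi v)\,dv=1/4$, the second bound follows.

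(c) Use $\|EA+AE\|_F^2=2\|EA\|_F^2+2\|A^{1/2}EA^{1/2}\|_F^2$. ∎

We have $B\ge1$, and $B$ is polynomially bounded in our parameters. Thus (b) implies

$$\|\mathsf S_X(M)\|\le\iota\|M\|\qquad\text{whenever }\|X\|\le4B.\tag{4}$$

## B Proof of Lemma 3.1

A prime on a computed quantity refers to the second dataset. By (3), $\|W-W'\|\le\theta$ everywhere. Hence $\|U-U'\|\le\theta$ and, by (G2), $\|J-J'\|\le\theta$ everywhere.

Let $\varphi(z)=\|J(z)-H_0\|\le3B$. Since $\tau<1$ and the run is accurate, for every $\ell$,

$$\|\varphi(z_\ell)\|_{L^4}\le2a,\qquad\|M_\ell-H_0\|\le3a,\qquad Z_\ell\le1.$$

As $H_{\ell+1}-H_0=\mathsf S_{H_\ell}(M_\ell-H_0)$, induction with (4) gives $\|H_\ell-H_0\|\le3\iota a\le1$ and $\|H_\ell\|\le3B$.

We prove by induction that

$$e_\ell:=\|H_\ell-H_\ell'\|+t_\ell\|(H_\ell-H_\ell')A_\ell\|_F\le\iota^{3/2}\theta.\tag{5}$$

Initially $e_0\le6\theta$. Assume (5) at level $\ell$, so in particular $\|H_\ell'\|\le4B$. Drop the subscript $\ell$ from $t,A,M,z$ and their primed versions. By Lemma A.1(a),

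$$\kappa:=t\|A-A'\|_F\le4\iota^{3/2}\theta,\qquad\text{so}\qquad\kappa\iota a\le\theta.$$

**The two probe distributions are close.** For $u\in[0,1]$, let $z^u=(1-u)z+uz'$, using the same $g,g'$ in both probes. Given $g'$, the vectors $z^u$ and $z$ are Gaussians with identity covariance. By (G1), their means differ by at most $2\kappa\sqrt\iota$, except with probability $\sqrt2e^{-\iota}$. For $0\le\psi\le\Psi$, (G3) therefore gives

$$\mathbb E\psi(z^u)\le(1+10\kappa\iota)\,\mathbb E\psi(z)+3\Psi e^{-\iota}.\tag{6}$$

The same holds with $z$ and $z^u$ exchanged. Taking $\psi=\varphi^4$, we get

$$\|\varphi(z^u)\|_{L^4}\le\|\varphi(z)\|_{L^4}+O(\theta)\le3a.\tag{7}$$

**The operator norm.** For unit vectors $v,w$, apply (6) in both directions to the positive and negative parts of $v^\top(J(\cdot)-H_0)w$. This gives

$$\|\mathbb EJ(z')-\mathbb EJ(z)\|=O(\kappa\iota a+Be^{-\iota})=O(\theta).$$

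Including the change from $J$ to $J'$ and the sampling errors, we have $\|M-M'\|=O(\theta)$. Also $\|M-M^\top\|\le6a$. By (4) and Lemma A.1(b), the matrix $E=H_{\ell+1}'-H_{\ell+1}$ satisfies

$$\|E\|\le O(\iota\theta)+3ae_\ell=O(\iota\theta).\tag{8}$$

**The weighted norm.** Gaussian integration by parts gives $t\,\mathbb E[J(z)]A=\mathbb E[U(z)g'^\top]$. Hence, up to a sampling error of Frobenius norm $2t\nu\le2\theta$,

$$t\big(M'A'-MA-H_0(A'-A)\big)=\mathbb E\big[(U'(z')-U(z)-H_0(z'-z))\,g'^\top\big].$$

The vector in parentheses on the right has norm at most $\theta+\|z'-z\|\int_0^1\varphi(z^u)\,du$. By (G2), Hölder's inequality, (G1) and (7), the right side has Frobenius norm at most $\theta+6a\kappa=O(\theta)$.

Subtracting the equations (2) for the two runs gives $EA+AE=K+K^\top$, where

$$K=M'A'-MA-H_{\ell+1}'(A'-A).$$

Since $\|H_{\ell+1}'-H_0\|\le4\iota a$, the preceding estimate gives $t\|K\|_F\le O(\theta)+4\iota a\kappa=O(\theta)$. By Lemma A.1(c), $t\|EA\|_F=O(\theta)$. Together with (8),

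$$e_{\ell+1}\le\|E\|+2t\|EA\|_F+2\|E\|Z_\ell=O(\iota\theta)\le\iota^{3/2}\theta.$$

This proves (5).

**The certificate.** By (7), the accuracy of both runs, and the bounds on $J-J'$ and $H_0-H_0'$, we have $S_\ell'\le S_\ell+O(\theta)$. Lemma A.1(a) gives $Z_\ell'\le Z_\ell+4e_\ell+2e_{\ell+1}$. Consequently,

$$\tau'\le\tau+O(\theta/a)\le\tau+\varepsilon/\iota^2.$$

Finally, $t_k\|A_k-A_k'\|_F\le4e_k\le\varepsilon/\iota^4$. ∎

## C Proof of Lemma 3.3

Put $w=\iota^{-4}$ and $H_*=\beta\nabla^2f(x)$. Note that $\beta\rho s=w/\sqrt d$ and $t_k\nu\le w$.

**The clipping error.** Let $\zeta(z)=W(z)-(\beta/s)\nabla f(x+sz)$. We have $\|\nabla f(x+sz)\|\le G+Ls\|z\|$ and $C_1/2\ge G+Ls\iota\sqrt d$. Lemma 2.3 therefore gives

$$\|\zeta(z)\|\le w+\beta L(\|z\|-\iota\sqrt d)_+.$$

Let $z$ be either $g$ or one of the probes $z_\ell$. Then $z+g''$ is a centered Gaussian with second moment at most $3d$. Since $\beta L\le\iota^2T$, the tail bound in (G1) yields

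$$\|\zeta(z+g'')\|_{L^4}\le2w.\tag{9}$$

**The statistics $S_\ell$.** Define $J^\circ(z)=\beta\,\mathbb E_{g''}\nabla^2f(x+s(z+g''))$. This matrix is symmetric and $(w/\sqrt d)$-Lipschitz in $z$, and

$$\|J^\circ(z)-H_*\|\le w(1+\|z\|/\sqrt d).$$

Moreover, $J(z)-J^\circ(z)=\mathbb E_{g''}[\zeta(z+g'')g''^\top]$. By (G2) and (9), $\|J(z)-H_*\|_{L^4}=O(w)$ for $z=g$ and for each probe. It follows that $\|H_0-H_*\|$, $\|M_\ell-H_*\|$ and $S_\ell$ are all $O(w)$. In particular, $S_\ell/a=O(1/\iota)$.

**The statistics $Z_\ell$.** Let $\bar H=\mathbb EJ^\circ(g)$ and $\bar A=\mathsf A(\bar H)$. Then $\|\bar H-H_*\|\le2w$. Write

$$M_\ell-\bar H=\big(M_\ell-\mathbb EJ(z_\ell)\big)+\mathbb E(J-J^\circ)(z_\ell)+\big(\mathbb EJ^\circ(z_\ell)-\bar H\big),$$

and multiply on the right by $t_\ell A_\ell$. We bound the three terms in Frobenius norm.

- The first is at most $t_\ell\nu\le w$.
- The second equals $\mathbb E[\zeta(z_\ell+g'')g'^\top]$ by integration by parts. It is at most $2w$ by (G2) and (9).
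- The third is at most $wt_\ell^2/\sqrt d\le w$, by the Lipschitz bound on $J^\circ$.

Now $H_{\ell+1}-\bar H=\mathsf S_{H_\ell}(M_\ell-\bar H)$. Lemma A.1(c) and (4) give

$$t_\ell\|(H_{\ell+1}-\bar H)A_\ell\|_F=O(w),\qquad\|H_{\ell+1}-\bar H\|=O(\iota w).$$

The second bound keeps $\|H_{\ell+1}\|\le4B$, so (4) applies at every level.

Set $m_\ell=t_\ell\|A_\ell-\bar A\|_F$. By Lemma A.1(a), $m_0=O(w)$ and

$$m_{\ell+1}\le8t_\ell\|(H_{\ell+1}-\bar H)\bar A\|_F\le O(w)+O(\iota w)\,m_\ell.$$

Thus $m_\ell=O(w)$ for every $\ell$, and $Z_\ell\le m_\ell+m_{\ell+1}=O(w)$. This proves $\tau\le1/4$. Finally,

$$\|A_k-\mathsf A(H_*)\|_F\le4\|H_k-H_*\|=O(\iota w)\le1/200.\qquad∎$$
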